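# Exact Surrogate Regret Bounds for Equalized Odds

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We determine how much accuracy can be lost when scores trained with a surrogate loss are thresholded to satisfy equalized odds. Brown [5] bounded this loss by a quantity which scales as the fourth root of the surrogate regret and grows with the number of groups. We give the exact worst case for every proper loss, cost parameter, set of base rates and fairness tolerance, as the value of a finite-dimensional program. Under exact equalized odds, two groups suffice to produce it. For strongly proper losses we obtain a square-root bound with an optimal constant and no factor for the number of groups. For the exponential loss we solve the program in closed form under exact equalized odds. We also show that no per-example surrogate, convex or not, has an exponent better than 1/2.

## 1 Introduction

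Classifiers used in lending, hiring and criminal justice can make very different kinds of mistakes on different social groups. The equalized odds criterion of Hardt et al. [9] rules this out by asking that all protected groups share a false positive rate and a true positive rate. It can be enforced after training: one learns a score without any constraint, and then chooses a randomized threshold for each group. If the score is Bayes optimal, this yields the best fair classifier. Learned scores are imperfect, so we would like to know what their imperfection costs.

In unconstrained classification, this question is answered by surrogate regret bounds. Bartlett et al. [4] found the best possible bound for margin losses, and Scott [15] and Reid and Williamson [14] treat cost-sensitive targets. Strongly proper losses give square-root bounds for ranking [2] and for metrics which require a tuned threshold [10]. Perez-Lebel et al. [13] bound the regret of a recalibrated score by half the square root of its squared-loss regret. These results concern a single population. Under equalized odds, a poor score in one group constrains the decisions made in all of the others, and the relevant thresholds depend on every group's ROC curve.

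Less is known in the constrained setting. Hardt et al. [9] bound the regret by a conditional Kolmogorov distance to the Bayes score. Surrogate regret does not control this distance, which equals 1 for any two distinct constant scores. Chzhen et al. [6] prove consistency of a plug-in rule for equal opportunity. Xian and Zhao [18] give bounds in terms of $L^1$ estimation error for a general family of constraints, and these weaken as the fairness tolerance shrinks. Song et al. [16] obtain calibration inequalities when demographic parity or equal opportunity enters the objective as a penalty of fixed weight. The closest work is that of Brown [5], who passes through the area under the ROC curve (AUC) to obtain a fourth-root bound for equalized odds via strongly proper losses.

Our main result (Theorem 2) is the best possible bound for the procedure which Brown analyzes. Given any proper loss, the surrogate regret of each group, and a bound $\rho$ on the error of the best fair classifier, it identifies the worst error that post-processing can produce. It also covers approximate equalized odds, as well as equality of one error rate alone, an extension raised as a question in [5].

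Several explicit bounds follow. For strongly proper losses, the fourth root becomes a square root and the sum over groups becomes a maximum (Theorem 3). For the exponential loss, the worst error is exactly $\rho+\sqrt{\rho K}+K/2$, capped at the error of the best constant classifier, where $K$ is a weighted maximum of the surrogate regrets (Theorem 4). A bound of the same shape holds for the logistic loss (Theorem 5). Finally, no per-example surrogate improves on the square root, and the hinge loss gives no vanishing bound at all (Theorem 6).

Our proof does not use AUC. We divide the misclassification costs among the groups, in the manner of the Lagrangian reductions of Agarwal et al. [1] and Menon and Williamson [11], and show that the shares can be taken nonnegative. Each share confines one group's ROC curve to a half-plane. We then compute the least surrogate regret which allows such a confinement, and show that all groups can attain their minima at once.

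## 2 Preliminaries

Let $D$ be a distribution over $(X,Y,A)$, where $Y\in\{0,1\}$ and $A$ ranges over $k\ge2$ groups. We write
$$w_a=\Pr[A=a]>0,\qquad p_a=\Pr[Y=1\mid A=a]\in(0,1),\qquad q_a=1-p_a,\qquad p=\Pr[Y=1].$$
These numbers and a cost parameter $c\in(0,1)$ are fixed throughout. We make no assumption on the distribution of the features. Classifiers may be randomized and may use $A$.

### 2.1 ROC Curves

We describe a classifier on group $a$ by its *error pair* $z_a=(u_a,v_a)$, consisting of its false positive rate and its false negative rate. This is ROC space with the vertical axis reversed. The pairs which are no worse than random guessing form the triangle
$$S=\{(u,v): u,v\ge0,\ u+v\le1\}.$$

**Definition 1** (Feasible Regions, after [9]). For a score $f_a:\mathcal X\to[0,1]$, let $H_a$ be the convex hull of the error pairs on group $a$ of the rules $\mathbb I(f_a>t)$ and $\mathbb I(f_a\ge t)$, $t\in[0,1]$. Let $H_a^*\supseteq H_a$ be the set of error pairs on group $a$ of all classifiers.

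Both sets are convex and contain $(1,0)$ and $(0,1)$. Both are compact. For $H_a^*$ this follows from weak-* compactness of the set of randomized classifiers. For $H_a$ it holds because any sequence of threshold rules has a monotone subsequence, whose limit is a threshold rule.

If $g:[0,1]\to[0,1]$ is nondecreasing, then predicting 1 with probability $g(f_a)$ is a mixture of the threshold rules $\mathbb I(g(f_a)>\xi)$, $\xi\in[0,1]$. Its error pair therefore lies in $H_a$.

For $H=H_a$ or $H=H_a^*$, with inequalities read coordinatewise, we also have
$$z\in H,\quad z\le z',\quad z'\in S\quad\Longrightarrow\quad z'\in H. \tag{1}$$
Indeed, if $z'\ne z$ and $\xi=(1-u'-v')/(1-u-v)$, then $z'=\xi z+(u'-\xi u)(1,0)+(v'-\xi v)(0,1)$ is a convex combination.

### 2.2 Equalized Odds

**Definition 2** (Equalized Odds with Tolerance). For $\gamma=(\gamma_0,\gamma_1)\in[0,1]^2$, let
$$\Gamma=\{z\in(\mathbb R^2)^k:\ |u_a-u_b|\le\gamma_0,\ |v_a-v_b|\le\gamma_1\ \text{ for all } a,b\}.$$
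A classifier is *fair* if its vector of error pairs lies in $\Gamma$.

The case $\gamma=(0,0)$ is *exact equalized odds*, as studied in [5, 9]. The case $\gamma=(1,0)$ is equal opportunity, and $\gamma=(0,1)$ is equality of false positive rates.

**Definition 3** (Cost-Sensitive Error). The error associated with $z\in(\mathbb R^2)^k$ is
$$C(z)=\sum_a w_a\big(c\,q_au_a+(1-c)\,p_av_a\big).$$
We set $\alpha=c(1-p)$, $\beta=(1-c)p$ and $\mu=\min(\alpha,\beta)$.

If all groups have the pair $(u,v)$, the error is $\alpha u+\beta v$. The best constant classifier has error $\mu$.

#### 2.2.1 Feasible Predictors

**Definition 4** (Fair Regret). For scores $F=\{f_a\}$, let
$$R_F=\min\{C(z):z\in\Gamma,\ z_a\in H_a\ \forall a\},\qquad R^*=\min\{C(z):z\in\Gamma,\ z_a\in H^*_a\ \forall a\}.$$
The fair regret of $F$ is $\mathrm{regret}^{\rm EO}_D[F]=R_F-R^*$.

Thus $0\le R^*\le R_F\le\mu$. The next lemma shows that neither minimum changes if we restrict the regions to $S$, or enlarge them by adding nonnegative vectors.

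**Lemma 1.** *If $z\in\Gamma$ and $z_a\in H_a+\mathbb R_+^2$ for all $a$, then there is $z'\in\Gamma$ with $z'\le z$ and $z'_a\in H_a\cap S$ for all $a$. The same holds with $H_a^*$ in place of $H_a$.*

**Proof.** By symmetry, suppose $\gamma_0\le\gamma_1$. Put $u_a'=\min(u_a,1)$ and $v_a'=\min(v_a,1-u_a')$. Then $z'_a\in S$, $|u_a'-u_b'|\le\gamma_0$, and $|v_a'-v_b'|\le\max(\gamma_0,\gamma_1)=\gamma_1$. If $u'_a+v'_a=1$, then $z'_a$ lies between $(1,0)$ and $(0,1)$ and so is feasible. Otherwise $z'_a=z_a$, and (1) applies. ∎

### 2.3 Proper Losses

For a loss $\ell:\{0,1\}\times[0,1]\to[0,\infty]$, write $L(\eta,s)=\eta\,\ell(1,s)+(1-\eta)\,\ell(0,s)$, with $0\cdot\infty=0$. Let $L(\eta)=L(\eta,\eta)$. We assume that $L(\eta)$ is always finite, so that only $\ell(1,0)$ and $\ell(0,1)$ can be infinite.

**Definition 5** (Proper and Strongly Proper Losses [2]). The loss $\ell$ is *proper* if $L(\eta,s)\ge L(\eta)$ for all $\eta,s$. It is *$\lambda$-strongly proper* if $L(\eta,s)-L(\eta)\ge\frac\lambda2(\eta-s)^2$ for all $\eta,s$.

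**Definition 6** (Surrogate Regret). With $\eta_a(x)=\Pr[Y=1\mid X=x,A=a]$,
$$\mathrm{regret}^\ell_a[f_a]=\mathbb E\big[\ell(Y,f_a(X))-L(\eta_a(X))\mid A=a\big].$$

A proper *composite* loss is a proper loss whose predictions are reparameterized by a strictly increasing link. Undoing the link changes neither ROC curves nor regrets, so our results cover these losses too. The logistic loss has $L(\eta)=-\eta\ln\eta-(1-\eta)\ln(1-\eta)$, and the exponential loss has $L(\eta)=2\sqrt{\eta(1-\eta)}$.

We will need one standard property.

**Lemma 2.** *If $\ell$ is proper and $s'$ lies between $s$ and $\eta$, then $L(\eta,s')\le L(\eta,s)$. In particular, $\ell(0,\cdot)$ is nondecreasing and $\ell(1,\cdot)$ is nonincreasing.*

**Proof.** Up to symmetry, the only nontrivial case is $s<s'<\eta$ with $L(\eta,s)<\infty$. Then $L(\cdot,s')-L(\cdot,s)$ is a finite affine function. It is nonnegative at $s$ and nonpositive at $s'$, so it is nonpositive at $\eta$. ∎

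### 2.4 The Regret Bound via AUC

Combining the AUC bound of Agarwal [2] with a transfer bound of Narasimhan and Agarwal [12], Brown obtains the following result. We use it only for comparison.

**Theorem 1** ([5, Theorem 7]). *Let $\ell$ be $\lambda$-strongly proper, and let $\sigma_a=\sqrt{2\,\mathrm{regret}^\ell_a[f_a]/\lambda}$. Suppose that each score distribution is discrete, continuous, or mixed with finitely many point masses. Under exact equalized odds,*
$$\mathrm{regret}^{\rm EO}_D[F]\le\sqrt{2p(1-p)\sum_a\frac{\sigma_a}{p_aq_a}}.$$

## 3 Exact Regret Bounds for Equalized Odds

We begin by defining the quantity to be computed. We then reduce its computation to a question about one group, answer that question, and derive our bounds. Until Section 3.6, $\ell$ is a proper loss.

### 3.1 Learning Procedure

We analyze the procedure of [5, 9]:

- Fit a score $f_a$ to each group using the surrogate $\ell$.
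- Form the regions $H_a$.
- Output the randomized thresholds which attain $R_F$.

As in Theorem 1, the thresholds are optimal for the population, and the scores may come from any algorithm.

**Definition 7** (Worst-Case Error). For $\rho\in[0,\mu]$ and $\varepsilon=(\varepsilon_a)\in[0,\infty)^k$, let
$$W(\rho,\varepsilon)=\sup\big\{R_F:\ R^*\le\rho,\ \ \mathrm{regret}^\ell_a[f_a]\le\varepsilon_a\ \forall a\big\}.$$
The supremum is over all scores and all distributions with the given $w_a$ and $p_a$.

The smallest bound on the fair regret in terms of $\varepsilon$ alone is then $\sup_\rho\,(W(\rho,\varepsilon)-\rho)$.

### 3.2 Dividing the Costs Among Groups

**Lemma 3.** *For any $D$ and $F$, there are vectors $n_a=(\alpha_a,\beta_a)\ge0$ with $\sum_an_a=(\alpha,\beta)$ such that the numbers $r_a=\min_{z\in H_a}\langle n_a,z\rangle$ satisfy*
$$R_F-C(z)\le\sum_a\big(r_a-\langle n_a,z_a\rangle\big)\qquad\text{for all }z\in\Gamma. \tag{2}$$
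*Moreover, $0\le r_a\le\min(\alpha_a,\beta_a)$, and hence $\sum_ar_a\le\mu$. Under exact equalized odds, $\sum_ar_a=R_F$.*

**Proof.** Consider the sets
$$U=\prod_a(H_a+\mathbb R^2_+),\qquad V=\{z\in\Gamma:C(z)<R_F\}.$$
Both are convex, and $V$ is nonempty because $\Gamma$ allows negative coordinates. They are disjoint by Lemma 1. Hence there is $n=(n_a)\neq0$ with $\sup_V\langle n,\cdot\rangle\le\inf_U\langle n,\cdot\rangle$. Since $U$ is closed under increasing any coordinate, $n\ge0$, and the infimum equals $\sum_ar_a$.

Adding the same real multiple of $(\beta,-\alpha)$ to every $z_a$ preserves $V$. This forces $\beta\sum_a\alpha_a=\alpha\sum_a\beta_a$, so we may rescale $n$ to have $\sum_an_a=(\alpha,\beta)$.

Given $z\in\Gamma$ and $R<R_F$, adding $(R-C(z))/\alpha$ to every $u_a$ gives a point of $V$. Therefore $\langle n,z\rangle+R-C(z)\le\sum_ar_a$, and letting $R\uparrow R_F$ proves (2).

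The bound on $r_a$ holds because $(1,0),(0,1)\in H_a$. Taking $z=0$ in (2) gives $R_F\le\sum_ar_a$. Under exact equalized odds, $R_F$ is attained at a pair $(u,v)\in\bigcap_aH_a$, so $\sum_ar_a\le\alpha u+\beta v=R_F$. ∎

### 3.3 Erasure Distributions

Lemma 3 places each $H_a$ on one side of a line. We parameterize such lines by their intercepts. For $e=(e_0,e_1)\in[0,1]^2$, let
$$P(e)=\{(u,v)\in\mathbb R_+^2:\ e_1u+e_0v\ge e_0e_1\}.$$
When $e_0e_1=0$, this is the whole quadrant.

A score is confined to $P(e)$ if it reveals the label except on a fraction $e_0$ of negatives and $e_1$ of positives, all of which receive one common value. To let a better classifier reach $z\notin P(e)$, we split this erased set into two cells which the features can distinguish. The next definition records the surrogate cost of overlooking the split.

**Definition 8** (Erasure Regret). Let $G(x,y)=(x+y)L\big(\frac y{x+y}\big)$. For $z=(u,v)\in S$ and $e\in[0,1]^2$, set $J_a(z,e)=0$ if $z\in P(e)$. Otherwise set
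$$J_a(z,e)=G(q_ae_0,\,p_ae_1)-G\big(q_au,\,p_a(e_1-v)\big)-G\big(q_a(e_0-u),\,p_av\big).$$

In the second case $e_0,e_1>0$ and $u/e_0+v/e_1<1$. The two cells and their union have positive masses
$$m_+=q_au+p_a(e_1-v),\qquad m_-=q_a(e_0-u)+p_av,\qquad m=m_++m_-\le1,$$
and their fractions of positive labels are
$$t_+=\frac{p_a(e_1-v)}{m_+},\qquad t_-=\frac{p_av}{m_-},\qquad t=\frac{p_ae_1}{m}.$$
The inequality $u/e_0+v/e_1<1$ gives $t_-<t<t_+$. Since $L(\cdot,t)$ is affine,
$$J_a(z,e)=m_+\big(L(t_+,t)-L(t_+)\big)+m_-\big(L(t_-,t)-L(t_-)\big). \tag{3}$$

Extremal distributions with few atoms also underlie the one-population results of [4, 13, 14]. The following lemma shows that ours is extremal among all scores, whether calibrated or not.

**Lemma 4.** *If $z\in H_a^*\cap S$ and $H_a\subseteq P(e)$, then $\mathrm{regret}^\ell_a[f_a]\ge J_a(z,e)$.*

**Proof.** We may assume $z\notin P(e)$. All expectations are conditional on $A=a$, and we write $f=f_a(X)$. Let $\bar s$ be the point of $[t_-,t_+]$ nearest to $s$.

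We first claim that, for all $\eta,s\in[0,1]$ and $\tau\in[t_-,t_+]$,
$$L(\eta,s)+L(\eta,\tau)\ge L(\eta)+L(\eta,\bar s). \tag{4}$$
If $\bar s$ lies between $s$ and $\eta$, then $L(\eta,s)\ge L(\eta,\bar s)$ by Lemma 2, and $L(\eta,\tau)\ge L(\eta)$. Otherwise $s$ and $\eta$ lie outside $[t_-,t_+]$ on the same side. Then $\bar s$ lies between $\tau$ and $\eta$, and the same argument applies with $s$ and $\tau$ exchanged.

Take a classifier with error pair $z$. Let $T=t_+$ when it predicts 1, and $T=t_-$ otherwise. Define
$$\varphi(s)=\ell(0,\bar s)-\ell(0,t_-),\qquad\psi(s)=\ell(1,\bar s)-\ell(1,t_+).$$
The subtracted terms are finite because $t_-<1$ and $t_+>0$. By Lemma 2, both functions are nonnegative and $\varphi$ is nondecreasing. With $B_0=q_a\ell(0,t_-)+p_a\ell(1,t_+)$, we have
$$\mathbb E\,\ell(Y,\bar f)=B_0+Q,\qquad\text{where } Q=q_a\mathbb E[\varphi(f)\mid Y=0]+p_a\mathbb E[\psi(f)\mid Y=1],$$
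$$\mathbb E\,\ell(Y,T)=B_0+B,\qquad\text{where } B=q_au\,\varphi(t_+)+p_av\,\psi(t_-).$$
Here $B$ is finite, since $t_+=1$ only if $u=0$, and $t_-=0$ only if $v=0$. Taking expectations in (4) with $\eta=\eta_a(X)$, $s=f$ and $\tau=T$ gives
$$\mathrm{regret}^\ell_a[f_a]\ge Q-B.$$

Now put $N=G(q_ae_0,p_ae_1)-q_ae_0\,\ell(0,t_-)-p_ae_1\,\ell(1,t_+)$. Expanding the last two terms of Definition 8 in terms of $\ell$ shows that $J_a(z,e)=N-B$. It remains to prove $Q\ge N$, and we may assume $N>0$.

Properness gives $mL(t,\bar s)\ge mL(t)$, which says that
$$q_ae_0\,\varphi(s)+p_ae_1\,\psi(s)\ge N\qquad\text{for all }s.$$
Hence the nondecreasing function $g=\min(1,\,q_ae_0\varphi/N)$ satisfies $1-g\le p_ae_1\psi/N$. The classifier which predicts 1 with probability $g(f)$ has its error pair in $H_a\subseteq P(e)$. Therefore
$$1\le\frac{\mathbb E[g(f)\mid Y=0]}{e_0}+\frac{\mathbb E[1-g(f)\mid Y=1]}{e_1}\le\frac QN.\qquad∎$$

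**Lemma 5.** *For every $z\in S$ and $e\in[0,1]^2$, there is a distribution for group $a$, with base rate $p_a$ and at most four feature values, and a score $f_a$, such that:*

- *$z\in H_a^*$;*
- *every classifier which sees only $f_a$ has its error pair in $P(e)$;*
- *$\mathrm{regret}^\ell_a[f_a]=J_a(z,e)$.*

*The construction does not depend on $\ell$, and it satisfies $\Pr[Y=1\mid f_a,A=a]=f_a$.*

**Proof.** If $e_0e_1=0$, take $f_a=X=Y$ and apply (1). Now suppose $e_0e_1>0$. For $z\notin P(e)$, use the following distribution and score.

| | $x_0$ | $x_-$ | $x_+$ | $x_1$ |
|---|---|---|---|---|
| probability given $Y=0$ | $1-e_0$ | $e_0-u$ | $u$ | $0$ |
| probability given $Y=1$ | $0$ | $v$ | $e_1-v$ | $1-e_1$ |
| score | $0$ | $t$ | $t$ | $1$ |

Predicting 1 on $\{x_+,x_1\}$ gives the pair $z$, and the surrogate regret is (3). A classifier which predicts 1 with probability $\xi$ at score $t$ has an error pair at least $(\xi e_0,(1-\xi)e_1)$, and so this pair lies in $P(e)$.

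For $z\in P(e)$, replace $x_-$ and $x_+$ by one point with conditional probabilities $e_0,e_1$ and score $p_ae_1/(q_ae_0+p_ae_1)$. Then $f_a=\eta_a$, so the regret is zero, and the second property holds as before. The segment from $(e_0,0)$ to $(0,e_1)$ lies in $H_a^*$ and contains a point which is at most $z$. Hence $z\in H_a^*$ by (1). ∎

### 3.4 The Worst-Case Classification Regret

For a family $\mathbf e=(e^a)$ of points of $[0,1]^2$, one for each group, let
$$M(\mathbf e)=\min\{C(z'):\ z'\in\Gamma,\ z'_a\in P(e^a)\ \forall a\}.$$
This is a linear program. We can now state our main result.

**Theorem 2** (Exact Surrogate Regret Bound). *For every proper loss, tolerance $\gamma$, $\rho\in[0,\mu]$ and $\varepsilon$,*
$$W(\rho,\varepsilon)=\sup\big\{M(\mathbf e):\ \mathbf e\in([0,1]^2)^k,\ z\in\Gamma\cap S^k,\ C(z)\le\rho,\ J_a(z_a,e^a)\le\varepsilon_a\ \forall a\big\}. \tag{5}$$
*The worst case is unchanged if the features take only four values, or if thresholding is replaced by the best fair post-processing of $(f_A(X),A)$ of any form.*

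*Under exact equalized odds, one may take $e^a=(0,0)$ for all but two groups. Then (5) is a maximum, over pairs of groups, of programs in six real variables.*

**Proof.** Let $D$ and $F$ satisfy the constraints of Definition 7. By Lemma 1, there is $z\in\Gamma$ with $z_a\in H_a^*\cap S$ and $C(z)=R^*\le\rho$. Take $n_a$ and $r_a$ from Lemma 3. Set $e^a=(r_a/\alpha_a,\,r_a/\beta_a)$ if $r_a>0$, and $e^a=(0,0)$ otherwise. In both cases $e^a\in[0,1]^2$ and
$$P(e^a)=\{z'\in\mathbb R^2_+:\langle n_a,z'\rangle\ge r_a\}\supseteq H_a.$$
Lemma 4 gives $J_a(z_a,e^a)\le\varepsilon_a$. Applying (2) to a minimizer for $M(\mathbf e)$ gives $R_F\le M(\mathbf e)$. This proves that $W$ is at most the right side of (5).

Conversely, let $(z,\mathbf e)$ be feasible in (5), and build each group from $(z_a,e^a)$ by Lemma 5. The surrogate regrets are at most $\varepsilon_a$, and $R^*\le C(z)\le\rho$. Every fair classifier which sees only the score and the group is feasible for the program $M(\mathbf e)$, so its error is at least $M(\mathbf e)$. This proves (5) and the sentence which follows it.

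Under exact equalized odds, $M(\mathbf e)$ is the minimum of $\alpha u+\beta v$ over $\bigcap_aP(e^a)$. The sets $P(e^a)$ and the half-plane $\{\alpha u+\beta v<M(\mathbf e)\}$ thus have no common point. By Helly's theorem in the plane, some three of these convex sets have no common point. Every $P(e^a)$ contains $(1,0)$, so one of the three is the half-plane. Keep $e^a$ for the other two, and reset the rest to $(0,0)$. This preserves both feasibility and $M(\mathbf e)$. ∎

### 3.5 Explicit Bounds for Common Losses

To extract closed forms, we estimate $J_a$ in terms of the gap in cost between $z$ and the line.

**Lemma 6.** *Let $0<r\le\min(\alpha',\beta')$ and $e=(r/\alpha',r/\beta')$. Let $z=(u,v)\in S$ satisfy $d:=r-\alpha'u-\beta'v>0$. Put $\theta=\alpha'/q_a+\beta'/p_a$ and $\omega=d/\theta$.*

*(i) For a $\lambda$-strongly proper loss,*
$$J_a(z,e)\ge\frac{\lambda\omega^2}2\max\Big\{4,\ \frac1{\max(u,v)+\omega}\Big\}.$$

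*(ii) For the exponential loss,*
$$J_a(z,e)\ge2\sqrt{\frac{p_aq_a}{\alpha'\beta'}}\,\Big(r-\sqrt{r^2-d^2}\Big),$$
*with equality if $\alpha'u=\beta'v$.*

*(iii) For the logistic loss, $J_a(z,e)\ge\dfrac{2d^2}{\theta r}$. If $\alpha'u=\beta'v>0$, then also $J_a(z,e)\le\dfrac{4d^2}{\theta(r-d)}$.*

**Proof.** Write $\hat u=u/e_0$ and $\hat v=v/e_1$, so that $1-\hat u-\hat v=d/r$. Since $q_ae_0=m(1-t)$ and $p_ae_1=mt$,
$$mt(1-t)=\Big(\frac1{q_ae_0}+\frac1{p_ae_1}\Big)^{-1}=\frac r\theta,$$
$$m_+(t_+-t)=m_-(t-t_-)=mt(1-t)(1-\hat u-\hat v)=\omega.$$

(i) By (3), $J_a\ge\frac\lambda2\omega^2(1/m_++1/m_-)$. The last factor is at least 4 because $m\le1$. Also $m_+(1-t)=q_au+\omega$ and $m_-t=p_av+\omega$, so
$$\frac1{m_+}+\frac1{m_-}=\frac{1-t}{q_au+\omega}+\frac t{p_av+\omega}\ge\frac1{\max(u,v)+\omega}.$$

(ii) Here $G(x,y)=2\sqrt{xy}$, so
$$J_a=2\sqrt{p_aq_ae_0e_1}\,\Big(1-\sqrt{\hat u(1-\hat v)}-\sqrt{\hat v(1-\hat u)}\Big).$$
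By Cauchy–Schwarz, the two subtracted roots sum to at most $\sqrt{(\hat u+\hat v)(2-\hat u-\hat v)}=\sqrt{1-d^2/r^2}$. Equality holds if $\hat u=\hat v$.

(iii) Here $J_a/m$ is the mutual information between the label and the cell, within the erased set. Put $\pi=m_+/m=(1-t)\hat u+t(1-\hat v)$, and let $\mathrm{kl}$ be the binary relative entropy. Conditioning on the label gives
$$J_a=m\big[(1-t)\,\mathrm{kl}(\hat u\|\pi)+t\,\mathrm{kl}(1-\hat v\|\pi)\big].$$
The corresponding variance is
$$m\big[(1-t)(\hat u-\pi)^2+t(1-\hat v-\pi)^2\big]=mt(1-t)\frac{d^2}{r^2}=\frac{d^2}{\theta r}.$$
The Pinsker and chi-square inequalities, $2(x-\pi)^2\le\mathrm{kl}(x\|\pi)\le(x-\pi)^2/(\pi(1-\pi))$, now yield
$$\frac{2d^2}{\theta r}\le J_a\le\frac{d^2}{\theta r\,\pi(1-\pi)}.$$
If $\hat u=\hat v$, then $\hat u\le\frac12$ and $\pi\in[\hat u,1-\hat u]$. Hence $r\pi(1-\pi)\ge r\hat u/2=(r-d)/4$. ∎

In the next three theorems, $D$ and $F$ are arbitrary subject to $\mathrm{regret}^\ell_a[f_a]\le\varepsilon_a$, and $\Delta=\mathrm{regret}^{\rm EO}_D[F]$. Their proofs use $z,n_a,r_a,e^a$ from the first paragraph of the proof of Theorem 2, together with
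$$d_a=\max\{0,\ r_a-\langle n_a,z_a\rangle\}\le r_a,\qquad\theta_a=\frac{\alpha_a}{q_a}+\frac{\beta_a}{p_a},\qquad\bar r=\sum_ar_a.$$
By (2), $\Delta\le\sum_ad_a$. Whenever $d_a>0$, Lemma 6 applies with $(\alpha',\beta')=n_a$, and $J_a(z_a,e^a)\le\varepsilon_a$.

**Theorem 3** (Strongly Proper Losses). *Let $\ell$ be $\lambda$-strongly proper, and let $\sigma_a=\sqrt{2\varepsilon_a/\lambda}$. For every tolerance,*
$$\mathrm{regret}^{\rm EO}_D[F]\le\frac{c(1-p)}2\max_a\frac{\sigma_a}{1-p_a}+\frac{(1-c)p}2\max_a\frac{\sigma_a}{p_a}. \tag{6}$$
*Under exact equalized odds, the following also hold.*

- *The bound remains valid with each $\sigma_a$ replaced by $2\sigma_a^2+2\sigma_a\sqrt{R^*/\mu}$.*
- *If $c=p$ and both maxima are attained by a group with $\sigma_a\le\min(p_a,q_a)$, then equality occurs in (6) for the loss $\frac\lambda2(y-s)^2$ and some $D$ and $F$.*

**Proof.** Let $\omega_a=d_a/\theta_a$ if $d_a>0$, and $\omega_a=0$ otherwise. Then
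$$\Delta\le\sum_a\theta_a\omega_a\le\alpha\max_a\frac{\omega_a}{q_a}+\beta\max_a\frac{\omega_a}{p_a}.$$
Lemma 6(i) gives $\omega_a\le\sigma_a/2$, which proves (6). Under exact equalized odds, $\max(u_a,v_a)\le R^*/\mu$. The same lemma then gives $\omega_a^2\le\sigma_a^2(R^*/\mu+\omega_a)$, and so $\omega_a\le\sigma_a^2+\sigma_a\sqrt{R^*/\mu}$.

For equality, note that $c=p$ means $\alpha=\beta$. Give the maximizing group two equally likely feature values with $\eta_a=p_a\pm\sigma_a$, and the constant score $p_a$. Its surrogate regret is $\varepsilon_a$. In every other group take $f_b=X=Y$. The constant score forces $R_F=\alpha$. On the other hand, every group can attain the pair $\big(\frac12-\frac{\sigma_a}{2q_a},\frac12-\frac{\sigma_a}{2p_a}\big)$ from its features. Hence $\Delta$ is at least the right side of (6). ∎

This improves Theorem 1 at every value of the parameters. Multiplying (6) by the trivial bound $\Delta\le\mu$, and using $\mu(\alpha+\beta)/2\le\alpha\beta\le p(1-p)/4$, we get
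$$\Delta^2\le\frac{p(1-p)}4\max_a\frac{\sigma_a}{p_aq_a}.$$
Even this weakened form is smaller than the bound of Theorem 1 by a factor of at least $\sqrt8$.

We do not claim that (6) is attained for all parameters. In general, the exact worst case over $\lambda$-strongly proper losses is (5) for the loss $\frac\lambda2(y-s)^2$, since by (3) this loss has the smallest $J_a$.

For the exponential loss, we can solve (5) completely.

**Theorem 4** (Exponential Loss). *Let $K_{\exp}=\sqrt{\alpha\beta}\,\max_a\varepsilon_a/\sqrt{p_aq_a}$. Under exact equalized odds, for all values of the parameters,*
$$W(\rho,\varepsilon)=\min\Big\{\mu,\ \rho+\sqrt{\rho K_{\exp}}+\tfrac12K_{\exp}\Big\}.$$
*For every tolerance, $\mathrm{regret}^{\rm EO}_D[F]\le\sqrt{\mu K_{\exp}}$.*

**Proof.** By Lemma 6(ii), and trivially when $d_a=0$,
$$r_a-\sqrt{r_a^2-d_a^2}\le\frac{\varepsilon_a\sqrt{\alpha_a\beta_a}}{2\sqrt{p_aq_a}}.$$
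Cauchy–Schwarz gives $\sum_a\sqrt{\alpha_a\beta_a}\le\sqrt{\alpha\beta}$, and also
$$\sum_a\sqrt{(r_a-d_a)(r_a+d_a)}\le\sqrt{\bar r^2-\Big(\sum_ad_a\Big)^2}\le\sqrt{\bar r^2-\Delta^2}.$$
Summing over groups, we obtain
$$\bar r-\sqrt{\bar r^2-\Delta^2}\le\tfrac12K_{\exp}. \tag{7}$$
Multiplying by $\bar r+\sqrt{\bar r^2-\Delta^2}\le2\mu$ proves the claim for general tolerance.

Under exact equalized odds, $\bar r=R_F$, and the left side of (7) equals $\frac12\big(\sqrt{2R_F-R^*}-\sqrt{R^*}\big)^2$. Solving for $R_F$ gives
$$R_F\le R^*+\sqrt{R^*K_{\exp}}+\tfrac12K_{\exp}.$$
The upper bound on $W$ follows from $R^*\le\rho$ and $R_F\le\mu$.

For the lower bound, given $r\in[\rho,\mu]$ and a group $a$, consider
$$z_b=\Big(\frac\rho{2\alpha},\frac\rho{2\beta}\Big)\ \text{ for all }b,\qquad e^a=\Big(\frac r\alpha,\frac r\beta\Big),\qquad e^b=(0,0)\ \text{ for }b\ne a. \tag{8}$$
Here $z\in\Gamma\cap S^k$, $C(z)=\rho$ and $M(\mathbf e)=r$. If $r=\rho$, then $J_a=0$. If $r>\rho$, the equality case of Lemma 6(ii) gives
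$$J_a(z_a,e^a)=\sqrt{\frac{p_aq_a}{\alpha\beta}}\,\big(\sqrt{2r-\rho}-\sqrt\rho\big)^2.$$
Let $a$ attain the maximum in $K_{\exp}$, and let $r$ be the claimed value of $W$. Then $J_a\le\varepsilon_a$, and Theorem 2 completes the proof. ∎

The regret therefore passes from square-root to linear order as the best fair error falls below $K_{\exp}$. Foster and Krishnamurthy [7] show behavior of this kind for unconstrained plug-in classification with the logarithmic loss. Under equalized odds we have the following counterpart.

**Theorem 5** (Logistic Loss). *Let $K_{\log}=\alpha\max_a\varepsilon_a/q_a+\beta\max_a\varepsilon_a/p_a$. Under exact equalized odds,*
$$\min\Big\{\mu-\rho,\ \sqrt{\rho K_{\log}/8}\Big\}\ \le\ W(\rho,\varepsilon)-\rho\ \le\ \min\Big\{\mu-\rho,\ \sqrt{\rho K_{\log}/2}+\tfrac12K_{\log}\Big\}.$$
*For every tolerance, $\mathrm{regret}^{\rm EO}_D[F]\le\sqrt{\mu K_{\log}/2}$.*

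**Proof.** Lemma 6(iii) gives $d_a\le\sqrt{r_a\theta_a\varepsilon_a/2}$. Since $\sum_a\theta_a\varepsilon_a\le K_{\log}$, Cauchy–Schwarz yields $\Delta^2\le\bar rK_{\log}/2$. In general $\bar r\le\mu$. Under exact equalized odds $\bar r=R^*+\Delta$, so $\Delta\le\sqrt{R^*K_{\log}/2}+K_{\log}/2$. This proves the upper bounds.

For the lower bound, choose a group $a$ such that $\theta=\alpha/q_a+\beta/p_a$ satisfies $\theta\varepsilon_a\ge K_{\log}/2$. Let $d$ be the claimed lower bound, and use (8) with $r=\rho+d$. If $d=0$, then $J_a=0$. Otherwise $\rho>0$, and Lemma 6(iii) gives
$$J_a\le\frac{4d^2}{\theta\rho}\le\frac{K_{\log}}{2\theta}\le\varepsilon_a.\qquad∎$$

The two sides are within a factor of 4 whenever $K_{\log}\le\rho$. These results also separate losses which Theorem 1 treats alike. With $\alpha$ and $\beta$ fixed, a group with a small base rate contributes a square-root term of order $\sqrt{\varepsilon_a}/p_a$ to (6). Its contribution is of order $\sqrt{\varepsilon_a}/p_a^{1/2}$ for the logistic loss, and $\sqrt{\varepsilon_a}/p_a^{1/4}$ for the exponential loss.

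### 3.6 Lower Bounds for Arbitrary Surrogates

Without a fairness constraint, consistent polyhedral surrogates such as the hinge loss have linear regret bounds [8]. Square-root barriers are known for sufficiently smooth and strongly convex surrogates [8], and for probability estimation with proper losses [3]. Under equalized odds, the barrier applies to every per-example loss. The reason is that a second group can move the first group's relevant threshold to any point of $(0,1)$.

Let $\ell_a:\{0,1\}\times\mathcal V_a\to[0,\infty]$ be arbitrary losses on arbitrary prediction spaces. They may be chosen with knowledge of $c$, the group weights and the base rates. Assume that
$$L_a(\eta)=\inf_{s\in\mathcal V_a}\big[\eta\,\ell_a(1,s)+(1-\eta)\,\ell_a(0,s)\big]$$
is finite for every $\eta$, and define surrogate regret as in Definition 6, using $\ell_a$ and $L_a$.

**Theorem 6** (Optimality of the Square Root). *Consider exact equalized odds.*

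*(i) There is $\kappa>0$ such that, for every sufficiently small $\epsilon>0$, some $D$ and $F$ have all surrogate regrets at most $\epsilon$, while every fair post-processing of $(f_A(X),A)$ has error at least $R^*+\kappa\sqrt\epsilon$.*

*(ii) If some $L_a$ is not strictly concave, then (i) holds with $\kappa$ in place of $\kappa\sqrt\epsilon$.*

*(iii) For a proper loss, the worst-case fair regret tends to zero with the surrogate regrets if and only if $L$ is strictly concave.*

**Proof.** Fix groups $a\ne b$. The function $L_a$ is concave, so it is twice differentiable almost everywhere. Hence there are $t\in(0,1)$, $0<\delta_0<\min(t,1-t)$ and $\Lambda\ge0$ such that
$$L_a(t)-\tfrac12L_a(t+\delta)-\tfrac12L_a(t-\delta)\le\Lambda\delta^2\qquad\text{for }0<\delta\le\delta_0.$$
In case (ii), choose $a$ so that $L_a$ is affine on an interval, and take $\Lambda=0$.

Put $n_a=\mu\,(tq_a,(1-t)p_a)$ and $n_b=(\alpha_b,\beta_b)=(\alpha,\beta)-n_a$. Both have positive coordinates. For $m>0$, define
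$$z=\Big(\frac{m(1-t-\delta)}{2q_a},\frac{m(t-\delta)}{2p_a}\Big),\qquad e^a=\Big(\frac{m(1-t)}{q_a},\frac{mt}{p_a}\Big),\qquad e^b=\Big(\frac{\langle n_b,z\rangle}{\alpha_b},\frac{\langle n_b,z\rangle}{\beta_b}\Big).$$
Use $(0,0)$ as the intercepts of all other groups. Fix $m$, independently of $\delta$, so small that $z\in S$ and $e^a,e^b\in[0,1]^2$.

Build every group by Lemma 5 with the common pair $z$. In group $a$ we have $m_\pm=m/2$ and $t_\pm=t\pm\delta$. In every other group, the score equals the true conditional probability. Now replace each score value $s$ by a prediction whose conditional risk at $\eta=s$ is within $\epsilon/2$ of the infimum. All surrogate regrets are then at most $m\Lambda\delta^2+\epsilon/2$.

The new predictions are functions of the old scores. Any fair post-processing therefore has a common error pair $z'\in P(e^a)\cap P(e^b)$, which means that
$$\langle n_a,z'\rangle\ge\mu mt(1-t)=\langle n_a,z\rangle+\tfrac12\mu m\delta,\qquad\langle n_b,z'\rangle\ge\langle n_b,z\rangle.$$
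Adding these and using $R^*\le\langle n_a+n_b,z\rangle$ shows that its error is at least $R^*+\mu m\delta/2$. Take $\delta=\sqrt{\epsilon/(2m\Lambda)}$ if $\Lambda>0$, and $\delta=\delta_0$ if $\Lambda=0$. This proves (i), (ii), and necessity in (iii).

For sufficiency, let $L$ be strictly concave and suppose $\Delta\ge k\zeta$ for some $\zeta>0$. In the notation of Section 3.5, some group has $d_a\ge\zeta$. As $\alpha_a,\beta_a,r_a\le1$, the pair $(z_a,e^a)$ lies in the compact set
$$\{(z,e):\ z\in S,\ e\in[\zeta,1]^2,\ u/e_0+v/e_1\le1-\zeta\}.$$
Replace $L(0)$ and $L(1)$ by their one-sided limits. By concavity, this cannot increase $J_a$. The modified $J_a$ is continuous on this set, and it is positive by strict concavity and $t_-<t_+$. Thus the surrogate regret of group $a$ is bounded below by a positive constant which does not depend on $D$ or $F$. ∎

In particular, the hinge loss has $L(\eta)=2\min(\eta,1-\eta)$, so it admits no vanishing regret bound for this procedure.

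## 4 Future Directions

Our bounds concern thresholds chosen on the population. With a finite sample, one must also account for errors in the estimated ROC curves and for the resulting violation of the constraint. It would be interesting to know whether erasure distributions remain extremal once these effects are included.

We also measure surrogate regret against the Bayes score. Woodworth et al. [17] show that post-processing the best score from a restricted class can be far worse than the best fair predictor in that class. An exact bound relative to such a class would therefore need to reflect its structure.

Finally, under exact equalized odds, program (5) has a closed form for the exponential loss, but we do not have one for all parameters for the squared or logistic loss. Further solutions could help to identify the best surrogate, under a suitable normalization, for given costs and base rates.
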